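# The Price of Dependence in Predicting Shared Species

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vectors of normalized finite point processes have been proposed for predicting how many species several populations will be found to share. Their tractability rests on independence of the weights across groups. We determine how far such predictions can reach, and how much is lost as independence is relaxed. There are $d$ groups of $n$ observations, with $2\le d=n^{o(1)}$, and each is to receive $nt$ more. The species fall into $k$ latent classes, within which the weights are independent across groups with arbitrary unknown laws. For every $k$, we find the order of the largest $t$ at which the number of species shared by all groups can be predicted uniformly over these priors, with error negligible against its largest possible mean. This horizon is $\log n/\log d$ for independent weights. It is $\log n/(k\log d)$ when $k\le d^{1/3}$ and $k\log d=o(\log n)$, and then every bounded additive presence–absence statistic can be predicted equally far. Larger values of $k$ lead to the distribution-free problem. When $k\ge\log n$ and $d$ exceeds every power of $\log n$, there is a sharp threshold at $t=3\log\log n/\log d$.

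*Keywords:* Extrapolation, Minimax risk, Mixtures of product measures, Partial exchangeability, Shared species.

## 1 Introduction

When several populations are surveyed, a basic question is how many species further sampling will show them to have in common. For one population, the limits of extrapolation are well understood. From $n$ observations, Good and Toulmin (1956) predict the number of new species among $nt$ more, provided $t\le1$. Orlitsky et al. (2016) and Valiant and Valiant (2016) reach every $t=o(\log n)$, and the former show that this range is optimal. The Bayesian nonparametric approach goes back to Lijoi et al. (2007).

For grouped data, Colombi et al. (2023) introduced the Vector of Normalized Independent Finite Point Processes (Vec-NIFPP), in which the groups have a common finite set of species and independent weights. They raised two further problems: to predict shared species with these priors, and to weaken the independence of the weights. Colombi et al. (2025) took up the first for two groups with Dirichlet weights, obtaining predictive distributions for additional samples of any size. Stolf et al. (2026) treat pairs of sites in a feature allocation model. Such formulas do not say when a prediction ceases to be determined by the data and starts to be determined by the chosen weight law.

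On the frequentist side, Raghunathan et al. (2017) proved that the number of species seen in *at least one* of $d$ populations can be extrapolated to $t=o(\log n)$, whatever $d$ is. Inclusion–exclusion converts this into a guarantee for the species seen in *all* populations. It involves $2^d-1$ terms, however, and is void once $d(1+t)$ is much larger than $\log n$.

This work treats the two problems of Colombi et al. (2023) together. We measure dependence across groups by the number $k$ of latent classes of species. The case $k=1$ contains every Vec-NIFPP, while $k=\infty$ imposes no restriction. For equal sample sizes and $2\le d=n^{o(1)}$, we determine the worst-case prediction horizon up to constants, jointly in $n$, $d$ and $k$. The effect of dependence is large. With $d=(\log n)^5$ groups, independent weights allow every $t=o(\log n/\log\log n)$, whereas arbitrary dependence does not even allow $t=2$.

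The proofs adapt several existing ideas. The basic estimator is the smoothed Good–Toulmin rule of Orlitsky et al. (2016). Lower bounds by moment matching and complex analysis are developed in Wu and Yang (2019) and Polyanskiy and Wu (2019). Chen and Moitra (2019) showed that mixtures of $k$ product laws on the cube are determined by moments of order $O(k)$; we prove a version whose constant is $d^{O(k)}$. Saturation at $k=\sqrt d$ reflects approximate inclusion–exclusion (Linial and Nisan, 1990), and our moment-matching pair is a variant of the dual polynomial of Špalek (2008). One approximation imitates the interleaving of amplification and error reduction in Høyer et al. (2003). The cube root behind the constant 3 also occurs in noisy population recovery (De et al., 2017; Polyanskiy et al., 2017).

Section 2 defines the priors and the prediction problem. Section 3 states the main results, and Section 4 discusses their consequences and the constructions behind them. A discussion follows, and all proofs are in the Supplementary materials.

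## 2 Finite point processes with latent classes

Let $p_j=(p_{j,m})_m$ be the species proportions in group $j=1,\dots,d$. Given $p=(p_1,\dots,p_d)$, all observations are independent and those of group $j$ have law $p_j$. A Vec-NIFPP has a finite random number $M$ of species and sets

$$
p_{j,m}=\frac{\lambda_{j,m}}{\lambda_{j,1}+\dots+\lambda_{j,M}},\tag{1}
$$

where, given $M$, the weights $\lambda_{j,m}\sim H_j$ are independent.

To introduce dependence, assign each species an unobserved class $c_m\in\{1,\dots,k\}$. Given the classes, take independent weights $\lambda_{j,m}\sim H_{c_m,j}$ in Equation (1). The laws $H_{i,j}$ on $[0,\infty)$ are arbitrary, and hyperpriors are allowed. If all the weights of a group vanish, take $p_j$ uniform. This construction includes normalized superpositions of $k$ finite point processes with independent weights. It also includes weights that multiply a species effect with $k$ possible values by independent group-specific factors.

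Our upper bounds need only a symmetry of this construction. Let $\mathcal P_k$ be the set of priors with finitely many species, partitioned into at most $k$ latent classes, that have the following property. Given $M$ and the partition, the law of $p$ is unchanged when the entries of any one $p_j$ are permuted within a class. Let $\mathcal P_\infty$ contain all priors on countably many species, including point masses. Each $\mathcal P_k$ is closed under mixtures.

### 2.1 The prediction problem

We observe $n$ individuals in each group, and each sample is to be enlarged to the integer size $nT$, where $T=1+t$. Let $I_m\in\{0,1\}^d$ record which enlarged samples contain species $m$. An *additive presence–absence statistic* is

$$
S_f=\sum_m f(I_m),\qquad f:\{0,1\}^d\to[-1,1],\quad f(0)=0 .
$$

Examples are the number of distinct species and the number found in exactly a given number of groups. Our main target is

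$$
S=\#\{m: I_m=(1,\dots,1)\}.
$$

The current number of shared species is observed, so predicting $S$ is equivalent to predicting the number of new shared species.

Throughout, $d$, $k$ and $t$ may depend on $n\to\infty$, subject to

$$
d\ge2,\qquad \log d=o(\log n),\qquad 0<t\le n .\tag{2}
$$

Write $\ell=\log n$ and $A=nT/\log d$. The largest possible value of $\mathbb E S$ is of order $A$ (Section S1). We therefore study

$$
R_k=\frac1A\,\inf_{\hat S}\ \sup_{\Pi\in\mathcal P_k}\ \mathbb E_\Pi|\hat S-S| .
$$

The predictor $\hat S$ may be randomized and may depend on $n,d,k,t$, but not on $\Pi$. Thus $R_\infty$ is the frequentist minimax risk.

## 3 Prediction horizons

Set

$$
\kappa=\min\Big\{k,\ \sqrt d,\ \frac{\ell}{\log d}\Big\},\qquad r=\log\frac{ed}{\kappa^2},
$$

and define

$$
h=\begin{cases}
\dfrac{\ell\,\log d}{\kappa\,r^2}, & d\le \ell^4,\\[3mm]
\dfrac{\ell/k+\log\ell}{\log d}, & d>\ell^4 .
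\end{cases}\tag{3}
$$

The two expressions have the same order at $d=\ell^4$.

**Theorem 1 (Prediction horizon).** *There are absolute constants $c,C>0$ such that the following holds under (2), for any $k\in\{1,2,\dots,\infty\}$.*

*(i) If $t=o(h)$, then $R_k\to0$.*

*(ii) If $t\ge Ch$, then for all large $n$ there is a prior in $\mathcal P_k$ under which every predictor has $\mathbb E|\hat S-S|\ge cA$. In particular, $R_k\ge c$.*

The prior in (ii) is of the form (1), with at most $k$ classes and a two-point hyperprior. The table lists the main regimes of Equation (3).

| Regime | Order of the horizon |
|---|---|
| $k=1$ | $\log n/\log d$ |
| $k\le d^{1/3}$ and $k\log d=o(\log n)$ | $\log n/(k\log d)$ |
| $k\ge\sqrt d$ and $\sqrt d\log d\le\log n$ | $\log n\,\log d/\sqrt d$ |
| $k\ge\log n$ and $d\ge(\log n)^3$ | $\log\log n/\log d$ |

In the first two regimes, much more than $S$ can be predicted.

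**Theorem 2 (All presence–absence statistics).** *Assume (2) and $kT\log d=o(\ell)$. There are predictors $\hat S_f$ such that, for all large $n$,*

$$
\sup_f\ \sup_{\Pi\in\mathcal P_k}\ \mathbb E_\Pi|\hat S_f-S_f|\ \le\ nT\cdot n^{-1/(20kT)}=o(A).
$$

When $k\le d^{1/3}$ and $k\log d=o(\ell)$, Theorem 1(ii) shows that this range of $t$ is optimal. The shared species count is then as hard to extrapolate as any statistic of this kind.

With many groups and many classes, we also obtain the exact constant.

**Theorem 3 (Sharp threshold).** *Assume (2), $\ell\le k\le\infty$ and $\log d/\log\ell\to\infty$. If $d^{\,t}=o(\ell^3)$, then $R_k\to0$. If $d^{\,t/(1+t)}\ge C\ell^3$, then $R_k\ge c$ for all large $n$. Hence, for each fixed $\eta\in(0,3)$,*

$$
R_k\to0\ \text{ if }\ t\le(3-\eta)\frac{\log\log n}{\log d},
\qquad
\liminf R_k\ge c\ \text{ if }\ t\ge(3+\eta)\frac{\log\log n}{\log d}.
$$

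## 4 Consequences and constructions

### 4.1 Posterior prediction under a Vec-NIFPP

The risk $\mathbb E_\Pi|\hat S-S|$ is the marginal expectation of the posterior mean absolute deviation of $S$ from $\hat S$. The case $k=1$ of Theorem 1 therefore reads as follows.

**Corollary 1.** *Assume (2). If $t=o(\log n/\log d)$, there is one sequence of statistics $\hat S$ such that $\mathbb E[\,|S-\hat S|\mid\text{data}]/A\to0$ in marginal mean under every sequence of Vec-NIFPP priors, with any hyperpriors. If $t\ge C\log n/\log d$, the posterior of $S/A$ fails to concentrate for some Vec-NIFPP with a two-point hyperprior on the weight law, where an atom at zero is allowed.*

Below the horizon, each of these priors expects its prediction to agree with the same statistic. Above it, a guarantee of accuracy requires further assumptions on the weights.

### 4.2 Where the horizon comes from

A species is shared only if it is missed in none of the $d$ enlarged samples. Under independent weights, we must therefore learn each group's probability of missing a species to accuracy about $1/d$. This multiplies the variance by $d^{O(T)}$, which gives the horizon $\ell/\log d$.

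With $k$ classes, an interpolation formula expresses the difference between two candidate models through moments involving at most $2k$ groups. The variance factor becomes $d^{O(kT)}$.

For large $k$, it is cheaper to approximate the event that no group misses the species. Coarse estimates first screen the groups, and precise estimates enter only a few factors of each term. This costs $\exp\{O(\sqrt d\,(1+T/\log d))\}$ and needs no assumption on the prior. For small $t$, a species likely to become shared is currently absent from at most about $d^{\,t}$ groups. A Fourier approximation then lowers the cost to $\exp\{O(d^{\,t/3})\}$.

## 5 Discussion

We have determined how the reach of shared species prediction depends on the number of groups and on their dependence. Independence is a substantial assumption. When $\sqrt d\log d\le\log n$, about $\sqrt d$ latent classes already make the problem as hard as having no model.

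The results are asymptotic and concern equal sample sizes, and we make no claim about the computing time of the predictors. The lower bounds range over unknown weight laws, so they do not limit a correctly specified parametric model. Two questions remain open. One is the exact horizon when the weights contain a continuous multiplicative species effect, for which our results give only the guarantee of $k=\infty$. The other is the horizon for all presence–absence statistics when $k$ exceeds $\sqrt d$.

# Supplementary materials

Below, $C$ denotes absolute constants. The number $\varepsilon\in(0,1/100)$ is fixed while $n\to\infty$, and $C_\varepsilon$ depends only on $\varepsilon$. To prove $R_k\to0$, we bound $\limsup R_k$ by a quantity that vanishes with $\varepsilon$. The *norm* of a polynomial or linear combination is the sum of the absolute values of its coefficients.

## S1 Preliminaries

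### S1.1 Reduction to additive functionals

Put $x_m=nT(p_{1,m},\dots,p_{d,m})$. For a generic $x=(x_1,\dots,x_d)\in[0,\infty)^d$, define

$$
F(x)=\prod_j(1-e^{-x_j}),\qquad X(x)=\sum_je^{-x_j},\qquad v(x)=\frac{\sum_jx_j}{d\log d}.
$$

Then $\sum_mv(x_m)=A$, and

$$
F\le e^{-X},\qquad \sqrt F\le Cv,\qquad \sum_je^{-\theta x_j}\le d^{1-\theta}(1+X)\quad(0\le\theta\le1).\tag{S1}
$$

The first inequality is immediate, and the third follows from Jensen's inequality. The second is trivial for $v\ge1/2$. For $v<1/2$, concavity of $\log(1-e^{-x})$ gives

$$
F\le(1-d^{-v})^d\le(v\log d)^2(1-d^{-1/2})^{d-2}\le Cv^2 .
$$

Let $\Phi_f$ be the multi-affine extension of $f$ to $[0,1]^d$. Its partial derivatives are bounded by 2. Also $0\le e^{-nTp}-(1-p)^{nT}\le p$ for $p\in[0,1]$, and changing one observation changes $S_f$ by at most 4. The Efron–Stein inequality therefore gives, conditionally on the proportions,

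$$
\mathbb E\Big|S_f-\sum_m\Phi_f(1-e^{-x_m})\Big|\le2d+\sqrt{8dnT}=o(A).\tag{S2}
$$

To predict $S$, it thus suffices to estimate $\sum_mF(x_m)$. Equations (S1) and (S2) also give $\mathbb ES\le CA$. Identical uniform populations on $\lfloor A/2\rfloor$ species attain this order.

We will use auxiliary independent uniform variables $U_1,\dots,U_d$. Put $Y=\sum_j\mathbb 1\{U_j\le e^{-x_j}\}$, so that $F=\mathbb P(Y=0)$. If $e^{-x}\le b(x)\le1$ and $Z=\sum_j\mathbb 1\{U_j\le b(x_j)\}$, then

$$
\mathbb E[Z;\,Y=0]\le e^{1-X}\sum_j\big(b(x_j)-e^{-x_j}\big).\tag{S3}
$$

### S1.2 Poisson counts

Let $\alpha=1/(6\log d)$. From each group, take two disjoint subsamples of independent Poisson sizes with means $(1-2\alpha)n$ and $\alpha n$. They fit into the observed samples except with probability at most $de^{-\alpha^2n/3}$. Once predictors are truncated to $[-dnT,dnT]$, this event contributes $o(1)$ to their error.

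We may therefore assume that, given $p$, each species has independent counts

$$
N_j\sim\mathrm{Pois}(x_j/T_1),\qquad N_j'\sim\mathrm{Pois}(\alpha x_j/T),\qquad T_1=1+t_1=\frac T{1-2\alpha}\le2T .
$$

If $t\le1/4$ and $d$ is large, then $t_1\le1/2$ and $d^{\,t_1}\le e\,d^{\,t}$. In that case $V_j=(-t_1)^{N_j}$ satisfies

$$
|V_j|\le1,\qquad \mathbb EV_j=e^{-x_j},\qquad \mathbb EV_j^2=e^{-(1-t_1)x_j}.\tag{S4}
$$

**Lemma 1.** *For $\tau>0$ and $0<\delta<1/4$, there is a function $g$ with $g(0)=1$ and $|g|\le\delta^{-\tau}$ whose mean $b(\lambda)$ under $\mathrm{Pois}(\lambda)$ satisfies*

$$
(1-3\delta)(1-e^{-\tau\lambda})\le1-b(\lambda)\le(1-\delta)(1-e^{-\tau\lambda}).
$$

*Proof.* For $\tau\le1$, let $g_0(i)=(1-\tau)^i$, whose mean is $e^{-\tau\lambda}$. For $\tau>1$, let $g_0(i)=(1-\tau)^i\,\mathbb P(L\ge i)$, where $L$ is Poisson with mean $\log(1/\delta)$. In both cases $|g_0|\le\delta^{-\tau}$. Lemma 6 in the arXiv version of Orlitsky et al. (2016) states that

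$$
\sum_{i\ge0}\mathbb P(L\ge i)\frac{(-y)^i}{i!}-e^{-y}=e^{-y}\int_0^y\mathbb E\Big[\frac{(-s)^L}{L!}\Big]e^s\,ds .
$$

The expectation equals $\delta J_0(2\sqrt{s\log(1/\delta)})$, and the Bessel function satisfies $|J_0|\le1$. Take $y=(\tau-1)\lambda$ and multiply by $e^{-\lambda}$. This gives $|\mathbb Eg_0-e^{-\tau\lambda}|\le\delta(1-e^{-\tau\lambda})$. Now set $g=2\delta+(1-2\delta)g_0$. ∎

A uniform approximation of $F$ cannot be summed over arbitrarily many rare species. The next lemma suppresses those species.

**Lemma 2.** *Suppose $T=o(\ell)$. There is a statistic of $N_j'$, vanishing at zero and bounded by $n^{o(1)}$, whose mean $\varphi_0(x_j)$ lies in $[0,1]$ and has the following property. With $\varphi(x)=d^{-1}\sum_j\varphi_0(x_j)$, every $G$ such that $\sup|G-F|\le50\varepsilon$ satisfies*

$$
\sum_m|\varphi G-F|(x_m)\le C\varepsilon^{1/3}A .
$$

*If moreover $G(x)=\mathbb E_xg(N_1,\dots,N_d)$ with $\sup_x\mathbb E_xg^2\le n^{o(1)}$, then $\limsup R_\infty\le C\varepsilon^{1/3}$.*

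*Proof.* Put $\gamma=\varepsilon^{-1/2}$. Apply Lemma 1 to $N_j'$ with $\tau=6\gamma T$ and $\delta=\varepsilon$, and take one minus the resulting statistic. Then $\varphi\le\gamma v$ and

$$
|\varphi G-F|\le50\varepsilon\gamma v+3\varepsilon F+\frac Fd\sum_je^{-\gamma x_j/\log d}.
$$

If $d\le\gamma$, use $F\le x_j\min_{i\ne j}x_i\le2x_jv\log d$. The last term is then at most $2v(\log\gamma)^2/\gamma$. If $d>\gamma$, use (S1) with $\theta=\log\gamma/\log d$. The last term is then at most $Cve^{-X/2}(1+X)/\gamma$. In both cases $|\varphi G-F|\le C\varepsilon^{1/3}v$, which proves the first claim.

For the second, multiply $g$ by the independent estimator of $\varphi$ and sum over species. The sum is unbiased for $\sum_m(\varphi G)(x_m)$. Only species with $N'\ne0$ contribute, and their expected number is at most $nd$. The variance is therefore at most $n^{1+o(1)}=o(A^2)$. ∎

## S2 Estimation under latent classes

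**Lemma 3 (Interpolation).** *Let $\Phi$ be multi-affine with $|\Phi|\le1$ on $[0,1]^D$, and let $z_1,\dots,z_q\in[0,1]^D$. Some multi-affine polynomial of degree at most $q-1$ and norm at most $(5D)^{q-1}$ agrees with $\Phi$ at these points.*

*Proof.* For $q=1$, take a constant. In general, changing one coordinate at a time gives

$$
\Phi(y)=\Phi(z_1)+\sum_{s=1}^D(y_s-z_{1,s})\,\Phi_s(y_{s+1},\dots,y_D),
$$

where $\Phi_s$ is multi-affine and $|\Phi_s|\le2$. By induction, replace $\Phi_s$ with a polynomial in the same variables that agrees with it at $z_2,\dots,z_q$. The result agrees with $\Phi$ at all $q$ points, and its norm is at most $1+4D(5D)^{q-2}$. ∎

**Lemma 4.** *Let $k<\infty$ and partition the groups into $D$ blocks. For each block $s$, let $g_s$ be a bounded function of a species' counts in that block, with mean $G_s(x)\in[0,1]$. Let $G=\Phi(G_1,\dots,G_D)$, with $\Phi$ as in Lemma 3, and suppose $G(0)=0$. Put*

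$$
\Gamma=\max_{|J|\le2k}\ \prod_{s\in J}\max(1,\|g_s\|_\infty).
$$

*Then $\sum_mG(x_m)$ has an estimator whose mean absolute error is at most $C\Gamma(10D^2)^{2k}\sqrt{nd}$ under every prior in $\mathcal P_k$.*

*Proof.* Condition on the classes, whose sizes we denote by $M_i$, and on the unordered list of proportions for each class and group. These lists are assigned to the species by independent uniform permutations. We claim that every function $H$ satisfies

$$
\operatorname{Var}\sum_mH(x_m)\le2\sum_m\mathbb EH(x_m)^2 .\tag{S5}
$$

Consider two species in a class with $M_i\ge2$. The transition from the $d$ list positions of one to those of the other is the $d$-th tensor power of a symmetric matrix. That matrix has the simple eigenvalue $1$, and its other eigenvalues equal $-1/(M_i-1)$. The covariance of the two terms is thus at most $\mathbb EH^2/(M_i-1)^2$. Distinct classes are independent, so (S5) follows.

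For a species $m$ of class $i$, the coordinates of $x_m$ are independent. Put $z_i=(\mathbb EG_s(x_m))_s$ and $z_0=(G_s(0))_s$, and write $z^J=\prod_{s\in J}z_s$. By multi-affinity,

$$
\mathbb E\sum_mG(x_m)=\sum_iM_i\Phi(z_i).
$$

Moreover, $G^2\le|G|\le2\sum_s|G_s-G_s(0)|$, which is at most $4\Gamma$ times the expected total count of the species. By (S5), the variance of $\sum_mG(x_m)$ is at most $8\Gamma nd$.

For $|J|\le2k$, define

$$
\mu_J=\sum_iM_i(z_i^J-z_0^J),\qquad
\hat\mu_J=\sum_m\Big(\prod_{s\in J}g_s(\text{counts of }m)-z_0^J\Big).
$$

Each summand of $\hat\mu_J$ is bounded by $2\Gamma$ and vanishes for an unseen species. Hence $\hat\mu_J$ is observable, and it is unbiased for $\mu_J$. Independence of the counts given $p$, together with (S5), bounds its variance by $12\Gamma^2nd$.

Choose $M_i'\ge0$ and $z_i'\in[0,1]^D$, for $i\le k$, whose moments $\mu_J'$ minimize $\max_J|\hat\mu_J-\mu_J'|$ to within $(5D)^{-2k}$. The estimator is $\sum_iM_i'\Phi(z_i')$. By Lemma 3, interpolate $\Phi$ at the at most $2k+1$ points $z_0,z_i,z_i'$ by a polynomial $\sum_Jc_Jz^J$. Since $\Phi(z_0)=0$,

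$$
\Big|\sum_iM_i'\Phi(z_i')-\sum_iM_i\Phi(z_i)\Big|
=\Big|\sum_Jc_J(\mu_J'-\mu_J)\Big|
\le1+2(5D)^{2k}\max_J|\hat\mu_J-\mu_J| .
$$

There are at most $(2D)^{2k}$ sets $J$. Bounding the maximum by the sum completes the proof. ∎

### S2.1 Proof of Theorem 2

Take $g$ from Lemma 1 with $\tau=T_1$ and $\delta=n^{-1/(16kT)}$. Apply Lemma 4 with singleton blocks, $g_j=1-g(N_j)$ and $\Phi=\Phi_f$. Then $\Gamma\le4^kn^{1/4}$, so the estimation error is at most $n^{3/4+o(1)}$.

Each $G_j$ differs from $1-e^{-x_j}$ by at most $3\delta x_j$. The total approximation error is therefore at most $6\delta dnT$. Since $\log d=o(\ell/(kT))$, these bounds and (S2) prove the theorem. ∎

## S3 Upper bounds

### S3.1 Small additional samples

**Lemma 5.** *If $d\to\infty$, $t\le1/4$ and $d^{\,t}=o(\ell^3)$, then $R_\infty\to0$.*

*Proof.* Put $b(x)=e^{-(1-t_1)x}$ and $Z=\sum_j\mathbb 1\{U_j\le b(x_j)\}$. By (S4), an unbiased estimator of $\mathbb E[(1-\zeta)^Ze^{\mathrm i\theta Y}]$ is

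$$
\prod_j\Big(1-\zeta V_j^2-(1-\zeta)(1-e^{\mathrm i\theta})V_j\Big).\tag{S6}
$$

Suppose $0<\zeta\le1/2$ and $\theta^2\le\zeta/2$. Since $\operatorname{Re}(1-e^{\mathrm i\theta})\ge0$, the $j$-th factor has second absolute moment at most $1-(2\zeta-2\zeta^2-2\theta^2)b(x_j)\le1$. We approximate $F$ by a combination of these means.

Let $\mu=d^{\,t_1}/\varepsilon$ and $q=\lceil\mu^{1/3}\rceil\le\mu/4$. Define

$$
\chi(z)=\mathbb P\big(\mathrm{Bin}(2q,e^{-z/\mu})\ge q\big).
$$

Markov's inequality gives $0\le1-\chi(z)\le2z/\mu$. Also, $\chi$ is a combination of norm at most $9^q$ of the functions $e^{-iz/\mu}$, $q\le i\le2q$. Each of these equals $(1-\zeta)^z$ with $q/(2\mu)\le\zeta\le1/2$.

Let $\theta_0=\sqrt{q/(4\mu)}$. Let $\Psi$ be the outer function on the unit disc whose boundary modulus is $\varepsilon^{1-\pi/\theta_0}$ for $|\theta|\le\theta_0$ and $\varepsilon$ elsewhere. Its log modulus has mean zero, so $\Psi(0)=1$. For an integer $y\ge0$, Cauchy's formula shows that

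$$
\psi(y)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\Psi(e^{\mathrm i\theta})e^{\mathrm i\theta y}\,d\theta
$$

is within $\varepsilon$ of $\mathbb 1\{y=0\}$.

Put $G=\operatorname{Re}\mathbb E[\chi(Z)\psi(Y)]$. Equations (S1) and (S3) give $\mathbb E[Z;Y=0]\le e\,d^{\,t_1}$, so $|G-F|\le(1+2e)\varepsilon$. Combining the estimators (S6) gives an unbiased estimator of $G$ with $L^2$ norm at most

$$
9^q\varepsilon^{-\pi/\theta_0}\le\exp(C_\varepsilon d^{\,t/3})=n^{o(1)}.
$$

Lemma 2 completes the proof. ∎

**Lemma 6.** *If $d\to\infty$, $t\le1/4$ and $k(1+t\log d)=o(\ell)$, then $R_k\to0$.*

*Proof.* Assign the groups independently and uniformly to $D=\lceil d^{\,t_1}\rceil$ blocks. For block $s$, set

$$
g_s=\min\Big\{\frac D\varepsilon,\ \prod_{j\in s}(1-V_j)\Big\}\ge0 .
$$

By (S4), its mean $G_s$ satisfies

$$
0\le\prod_{j\in s}(1-e^{-x_j})-G_s\le\frac\varepsilon D\,\mathbb E\prod_{j\in s}(1-V_j)^2
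\le\frac\varepsilon D\exp\Big\{\sum_{j\in s}e^{-(1-t_1)x_j}\Big\}.
$$

Averaged over the assignment, the last exponential is at most $\exp\{2D^{-1}\sum_je^{-(1-t_1)x_j}\}\le e^{2+2X}$. Hence $G=\prod_sG_s$ lies in $[0,F]$, and the average of $F-G$ is at most

$$
\min\{F,\varepsilon e^{2+2X}\}\le F^{7/8}(\varepsilon e^{2+2X})^{1/8}\le C\varepsilon^{1/8}v ,
$$

by (S1). The total approximation error thus has mean at most $C\varepsilon^{1/8}A$. Lemma 4 applies with $\Gamma\le(D/\varepsilon)^{2k}$ and gives an estimation error of at most $n^{1/2+o(1)}$. ∎

### S3.2 Large additional samples

**Lemma 7.** *If $d\le\ell^4$ and $T=o(h)$, then $R_k\to0$.*

*Proof.* The assumption forces $h\to\infty$. Since $\log d\le r+2\log\kappa\le3\kappa r^2$, we have $h\le3\ell$, so $T=o(\ell)$. Moreover,

$$
\frac{\kappa Tr^2}{\log d}=o(\ell),\qquad \Big(\frac{\kappa r}\ell\Big)^2=\frac{\kappa\log d}{\ell\,h}\le\frac1h\to0 .\tag{S7}
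$$

*Step 1: nested approximations.* Let $L$ be the least integer with $4^L\ge\kappa^2/\varepsilon$. For $0\le l<L$, put

$$
\delta_l=\frac{\varepsilon\kappa^2}{8^ld},\qquad \theta_l=\min\Big\{1,\frac{\log(1/\delta_l)}{\log d}\Big\}.
$$

Apply Lemma 1 to $N_j$ with $\tau=\theta_lT_1$ and $\delta=\delta_l$, and call the mean $b_l(x_j)$. The estimator is bounded by a number $\sigma_l\ge1$ with

$$
\log\sigma_l\le C_\varepsilon(1+l)^2\,Tr^2/\log d .\tag{S8}
$$

Since $\theta_l$ is nondecreasing and $3\delta_{l+1}\le\delta_l$, Lemma 1 gives $1\ge b_0\ge\dots\ge b_{L-1}\ge e^{-x}$. Thus $Y_l=\sum_j\mathbb 1\{U_j\le b_l(x_j)\}$ is nonincreasing in $l$ and at least $Y$.

We also have $b_l\le e^{-\theta_lx}+3\delta_l$, and either $\theta_l=1$ or $d^{-\theta_l}=\delta_l$. In both cases, (S1) and (S3) yield

$$
\mathbb E[Y_l;\,Y=0]\le4e\,d\delta_l=4e\,\varepsilon\kappa^28^{-l}.\tag{S9}
$$

*Step 2: amplification.* Put $\beta=0$ if $\kappa^2=d$, and $\beta=\kappa^{-2}$ otherwise. Define

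$$
W_0=\frac{e^{-\beta Y_0}}{\kappa^2},\qquad W_{l+1}=4W_l(1-W_lY_l),\qquad
Q=\frac{\kappa^2W_L}{4^L}=e^{-\beta Y_0}\prod_{l<L}(1-W_lY_l).
$$

We have $W_0Y_0\in[0,1]$. If $u=W_lY_l\in[0,1]$, then $W_{l+1}Y_l=4u(1-u)\in[0,1]$. Because $Y_{l+1}\le Y_l$, induction gives $W_lY_l\in[0,1]$ and $0\le W_l\le4^l/\kappa^2$ for all $l<L$. It also gives $W_LY_{L-1}\le1$.

It follows that $Q\in[0,1]$, that $Q\le\varepsilon$ when $Y\ge1$, and that

$$
1-Q\le2\kappa^{-2}\sum_{l<L}4^lY_l .
$$

By (S9), the function $G=\mathbb EQ$ satisfies $|G-F|\le16e\,\varepsilon<50\varepsilon$.

*Step 3: expansion into products.* Regard $dW_l$ as a polynomial in $e^{-\beta Y_0},Y_0/d,\dots,Y_{l-1}/d$, and let $c_l$ be its norm. Then $c_0=d/\kappa^2$ and $c_{l+1}\le4c_l(1+c_l)$, so $4c_{l+1}+2\le(4c_l+2)^2$. By (S7), $Q$ has norm at most $(6d/\kappa^2)^{2^L}=n^{o(1)}$. Its degree is at most $2^L$ in $e^{-\beta Y_0}$ and at most $2^{L-l-1}$ in $Y_l/d$.

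Expand each $Y_l/d$ as an average of indicators. For a fixed $j$ these indicators are nested, so their product is the one of highest level. Taking expectations expresses $G$ as a combination, of norm at most $n^{o(1)}$, of products

$$
\prod_{j\in B}(1-\zeta)\,b_{l(j)}(x_j)\ \prod_{j\notin B}\big(1-\zeta b_0(x_j)\big).\tag{S10}
$$

Here $\zeta=1-e^{-i\beta}$ for some integer $0\le i\le2^L$, and at most $2^{L-l-1}$ indices $j\in B$ have $l(j)=l$. Equations (S7) and (S8) give

$$
\prod_{j\in B}\sigma_{l(j)}\le n^{o(1)},\qquad \sigma_0^{\kappa}\le n^{o(1)},\tag{S11}
$$

uniformly over these products.

*Step 4: estimation.* Substituting the estimators of the $b_l$ into (S10) gives an unbiased estimator. Since $b_0\ge0$, its second moment is at most

$$
n^{o(1)}\exp(d\zeta^2\sigma_0^2),\qquad\text{where } d\zeta^2\le4e^r/\varepsilon .
$$

After passing to a subsequence, one of three cases holds.

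(a) $\kappa^2=d$. Then $\zeta=0$, and Lemma 2 applies.

(b) $\kappa\log d/\ell$ is bounded away from zero. Then (S7) and (S8) give $r=o(\log d)$ and $\log\sigma_0=o(\log d)$. Hence $d\zeta^2\sigma_0^2\le d^{o(1)}=o(\ell)$, and Lemma 2 applies again.

(c) $\kappa=k$ and $k\log d=o(\ell)$. Write $\varphi G$ as a combination, of norm at most $n^{o(1)}$, of products (S10), each multiplied by one factor $\varphi_0(x_j)$. Every such product vanishes at zero and has factors in $[0,1]$. Apply Lemma 4 to each, with singleton blocks. By (S11), $\Gamma\le n^{o(1)}(1+\sigma_0)^{2k}=n^{o(1)}$. Thus $\sum_m(\varphi G)(x_m)$ is estimated with error at most $n^{1/2+o(1)}$, and the first part of Lemma 2 applies.

In all cases $\limsup R_k\le C\varepsilon^{1/3}$. ∎

### S3.3 Proof of Theorem 1(i)

We may pass to subsequences, and we use $R_k\le R_\infty$.

Suppose $d\le\ell^4$. If $h\to\infty$, then $T=o(h)$ and Lemma 7 applies. If $h$ is bounded, then $d\to\infty$ and $t\to0$. In that case $d^{\,t}=\ell^{o(1)}$, and Lemma 5 applies.

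Suppose $d>\ell^4$. If $t\log d\le\log\ell$, Lemma 5 applies. Otherwise $t=o(h)$ implies $kt\log d=o(\ell)$. Then Lemma 6 applies when $t\le1/4$, and Theorem 2 applies when $t>1/4$. ∎

## S4 Lower bounds

Set $a=(\log d+12)/T$, so that $a\le19\log d/T$. For a law $H$ of Poisson means, let $P_H$ be the mixed law of the conditionally independent counts.

### S4.1 Reduction to one species

**Lemma 8.** *Let $H,H'$ be mixtures of at most $k$ product laws on $(\{0\}\cup[a,\infty))^d$. Suppose that:*

1. *under both laws, all coordinates have the same mean $\mu\in[a/2,2a]$ and second moment at most $2a^2$;*
2. *the probabilities that no coordinate is zero differ by $\Delta\ge1/200$;*
3. $\|P_H-P_{H'}\|_1\le n^{-3}$.

*Then the conclusion of Theorem 1(ii) holds.*

*Proof.* Put $\xi=n^{-1/4}$ and $M=\lceil(1+2\xi)n/\mu\rceil$. Then $A/38\le M\le2n^2$. Choose $H$ or $H'$ by a fair coin, draw $M$ independent weight vectors from it, and normalize as in (1). This prior belongs to $\mathcal P_k$.

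Generate Poisson counts with means $\lambda_{j,m}$. The two laws of these counts are at $L^1$ distance at most $Mn^{-3}\to0$. So the coin cannot be guessed from them with probability above $1/2+o(1)$.

By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every group has total weight in $[(1+\xi)n,(1+3\xi)n]$ and at least $n$ counts. Order each group's Poisson sample at random, and extend it by independent draws from $p_j$. This realizes the prediction experiment. With probability $1-o(1)$, its observed part is a randomized function of the Poisson counts.

Let $M_+$ count the species with no zero weight. When the total weights are in the above range, $S\le M_+$ and

$$
\mathbb E[M_+-S\mid\lambda]\le Md\,e^{-Ta/(1+3\xi)}=Me^{-12+o(1)}.
$$

By Markov's inequality, $|M_+-S|\le\Delta M/8$ with probability at least $0.99-o(1)$. Given the coin, $M_+$ is binomial. Hence, with probability at least $0.98$, $S/M$ is within $\Delta/4$ of the probability in condition 2 for the chosen law.

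On that event, a prediction with error below $\Delta M/4$ identifies the coin. Every predictor must therefore have error at least $\Delta M/4$ with probability at least $0.4$, for large $n$. ∎

### S4.2 Two ingredients

**Lemma 9.** *For each integer $K\ge0$, there are laws $\nu$ on $\{0,\dots,1+K^2\}$ and $\nu'$ on $\{1,\dots,1+K^2\}$ with equal moments up to order $K$. Each has at most $K+1$ atoms, and $\nu(\{0\})\ge1/8$. For $K=0$, they are $\delta_0$ and $\delta_1$.*

*Proof.* For $|i|\le K$, put

$$
w_i=\frac{(-1)^i}{1+i^2}\binom{2K}{K+i}\Big/\binom{2K}K,\qquad w=\sum_iw_i .
$$

If $P$ is a polynomial of degree at most $K$, then $(P(1+i^2)-P(0))/(1+i^2)$ is zero or a polynomial in $i$ of degree below $2K$. Its difference of order $2K$ vanishes, so

$$
\sum_iw_iP(1+i^2)=wP(0).
$$

Taking $P(y)=\prod_{i=1}^K(1+i^2-y)$ gives $w=\prod_{i=1}^Ki^2/(1+i^2)\ge\pi/\sinh\pi>1/4$.

The positive and negative parts of $w\delta_0-\sum_iw_i\delta_{1+i^2}$ have common mass $\sum_{i\text{ even}}w_i\le1+\pi^2/12<2$. Normalizing them gives $\nu$ and $\nu'$. ∎

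**Lemma 10.** *If $\omega\ge8a$, there are laws $\rho_0$ on $\{0\}\cup[a,\infty)$ and $\rho_1$ on $[a,\infty)$, with equal means in $[a,2a]$ and second moments at most $2a^2$, such that*

$$
\rho_0(\{0\})=e^{-\omega}/64,\qquad \|P_{\rho_0}-P_{\rho_1}\|_1\le e^{-\omega^2/(8a)}.
$$

*Proof.* Let $f$ be $1$, $x$, or $f_i(x)=e^{-ax}(ax)^i/i!$. Consider the upward integral

$$
\mathcal I_R(f)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=R}f(1-z^2)\,\frac{e^{-\omega z}}{(1+z)^6}\,\frac{2z}{z^2-1}\,dz .
$$

At $R=0$, conjugate symmetry shows that $\mathcal I_0(f)=\int f\,d\sigma_1$ for a real signed measure $\sigma_1$ on $[1,\infty)$. Its density is bounded in absolute value by $x^{-4}/\pi$. Moving the contour across the pole at $z=1$ gives, for every $R>1$,

$$
\mathcal I_R(f)=\int f\,d\sigma,\qquad \sigma=\frac{e^{-\omega}}{64}\,\delta_0+\sigma_1 .
$$

Letting $R\to\infty$ shows that $\sigma$ has zero mass and zero first moment.

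Its positive and negative parts therefore have equal mass, at most $1/(3\pi)$. They also have equal first moments, and second moments at most $1/\pi$. Complete both to probability measures by adding mass at 1, and dilate by $a$. This defines $\rho_0$ and $\rho_1$.

For $x=1-z^2$ with $\operatorname{Re}z=R$, we have

$$
\sum_i|f_i(x)|=e^{a(|x|-\operatorname{Re}x)}\le e^{2aR^2}.
$$

For $R\ge2$, it follows that $\sum_i|\mathcal I_R(f_i)|\le e^{2aR^2-\omega R}$. Take $R=\omega/(4a)$. ∎

### S4.3 Indistinguishable priors

**Lemma 11.** *There are absolute constants $C_1,C_2$ such that the conclusion of Theorem 1(ii) holds under either of the following conditions:*

*(a) $T\ge C_1\ell\log d/(\kappa r^2)$;*

*(b) $d^{\,t/T}\ge C_2\ell^3e^{6\ell/q}$ for some integer $2\le q\le\min(k,\ell)$.*

*Proof.* In both cases we draw a class $y$ from the law $\nu$ or $\nu'$ of Lemma 9. Given $y$, the $d$ weights are independent and identically distributed. We verify the conditions of Lemma 8.

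(a) Take $K=\lfloor\kappa/50\rfloor$, so that $\kappa/50\le K+1\le k$. Put $\omega=r$. Then

$$
\frac{\omega^2}{8a}\ge\frac{C_1\ell}{152\,\kappa}\ge\frac{C_1\log d}{152}.\tag{S12}
$$

Since $r\le3\log d$, Lemma 10 applies when $C_1$ is large. Given $y$, let the weights have law $(1-u)\rho_1+u\rho_0$, where $u=y/(1+K^2)$. Condition 1 holds.

The probability of no zero weight is 1 if $y=0$. In general it is at most

$$
\exp\Big\{-\frac{y\kappa^2}{64e(1+K^2)}\Big\}.
$$

For $K=0$, this gives $\Delta\ge1-e^{-1/(64e)}>1/200$. For $K\ge1$, it gives $\Delta\ge1/8-e^{-5}$.

Given $y$, the counts have law $\{P_{\rho_1}+u(P_{\rho_0}-P_{\rho_1})\}^{\otimes d}$. Expand this in powers of $u$. The terms of degree at most $K$ have the same average under $\nu$ and $\nu'$. Hence

$$
\|P_H-P_{H'}\|_1\le\sum_{i>K}\big(d\,e^{-\omega^2/(8a)}\big)^i
\le2\exp\Big\{-\Big(\frac{C_1}{152}-1\Big)\frac\ell{50}\Big\},
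$$

by (S12) and $\log d\le\ell/\kappa$. This is at most $n^{-3}$ when $C_1$ is large.

(b) Take $K=q-1$. Given $y$, let each weight be 0 with probability $u=5y/d$, and $a$ otherwise. The assumption gives $u\le5q^2/d\le1/2$. The means agree because $K\ge1$, and $\Delta\ge1/8-e^{-5}$.

Relative to $\mathrm{Pois}(a)^{\otimes d}$, the counts have conditional density $\prod_j(1+u\,g(N_j))$, where $g(N)=e^a\mathbb 1\{N=0\}-1$. The products $\prod_{j\in J}g(N_j)$ are orthogonal, and $\mathbb Eg^2=e^a-1\le e^{12}d^{1/T}$. Moment matching and the Cauchy–Schwarz inequality give

$$
\|P_H-P_{H'}\|_1^2\le\sum_{i\ge q}\binom di\big(e^{12}d^{1/T}\big)^i\Big(\frac{5q^2}d\Big)^{2i}
\le\sum_{i\ge q}\big(25e^{13}q^3d^{-t/T}\big)^i .
$$

With $C_2=50e^{13}$, the last sum is at most $n^{-6}$. ∎

### S4.4 Proof of Theorem 1(ii)

For $d\le\ell^4$, apply Lemma 11(a).

For $d>\ell^4$, we have $\kappa=\min(k,\ell/\log d)$ and $r\ge\frac12\log d$. Therefore

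$$
\frac{\ell\log d}{\kappa r^2}\le4\max\Big\{\frac\ell{k\log d},1\Big\}.
$$

If $t\ge4C_1$, Lemma 11(a) applies once $C\ge4C_1$.

If $t<4C_1$, then $t\ge Ch$ and (2) force $k\ge2$ for large $n$. Moreover,

$$
\frac tT\log d\ge\frac C{1+4C_1}\Big(\frac\ell k+\log\ell\Big).
$$

For $C$ large, Lemma 11(b) applies with $q=\min(k,\lfloor\ell\rfloor)$. ∎

### S4.5 Proof of Theorem 3

If $d^{\,t}=o(\ell^3)$, then $t\to0$ and Lemma 5 applies. If $d^{\,t/T}\ge e^7C_2\ell^3$, then Lemma 11(b) applies with $q=\lfloor\ell\rfloor$. This second step does not use $\log d/\log\ell\to\infty$, so it also covers the example $d=\ell^5$, $t=2$ in the introduction.

The final assertion follows because $t/(1+t)$ is increasing and $\log\ell/\log d\to0$. ∎
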